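# The Optimal Trade-off between Running Time and Accuracy for Locating a Change-Point in Low-Rank Trace Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated algorithms for dynamic low-rank matrix recovery still process every design matrix in every iteration. We determine, up to logarithmic factors, how far change-point localization can be accelerated. We consider trace regression with $N$ observations, coefficient matrices of bounded norm and rank at most $r$, a well-conditioned sub-Gaussian design, sub-Gaussian noise, and one change-point in the middle half of the sample. For $d\times d$ matrices and a jump of constant size, locating the change-point within $h\le d^2\wedge (N/16)$ observations costs

$$\min\Big\{\frac{d^4}{h},\ \frac{rd^3}{\sqrt h}+\frac{r^2d^4}{N}\Big\}$$

operations, up to powers of $\log(Nd)$. This holds when $h$ is at least polylogarithmic and the displayed cost is below the input size $Nd^2$ by a polylogarithmic factor. If it exceeds the input size by such a factor, no estimator attains the accuracy. The lower bound is unconditional: it counts the design entries read by any adaptive randomized algorithm. The upper bound is attained by a new random block search. Both bounds extend to rectangular matrices, small jumps and near low-rank coefficients.

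**Keywords:** Change-point localization, Trace regression, Query lower bound, Sublinear-time algorithm

## 1 Introduction

Matrix-valued data often have a low-rank structure that changes over time. When both the sample size and the dimensions are large, the cost of finding the change matters as much as the statistical error. A standard model for such data is the trace regression

$$Y_i=\langle X_i,\Theta_1^*\rangle\mathbf 1_{\{i/N\le\tau^*\}}+\langle X_i,\Theta_2^*\rangle\mathbf 1_{\{i/N>\tau^*\}}+\epsilon_i,\qquad i=1,\dots,N,\tag{1.1}$$

where $X_i\in\mathbb R^{d_1\times d_2}$ with $d_1\le d_2$, and each $\Theta_j^*$ has rank at most $r$. We write $p=d_1d_2$.

Shi et al. (2024) estimated $\tau^*$ by fitting a penalized regression at every candidate location. Liu et al. (preprint) accelerated this procedure by alternating single proximal steps with a search over locations. Their fastest method, LR-POA, costs $O(Np+pd_2+N\log N)$ per iteration. For a jump of constant size and $N\gtrsim rd_2$, they bound its limiting error by $O(rd_2)$ observations. This leaves open whether the term $Np$ is necessary, and how the necessary cost depends on the desired accuracy.

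In this paper, we answer both questions for a single interior change-point under a sub-Gaussian design. Let $\omega$ be a lower bound on the squared jump $\|\Theta_2^*-\Theta_1^*\|_F^2$, and let $h$ be the target error, counted in observations. The optimal cost is governed by

$$\Psi=\frac p\omega\left[1+\min\left\{\frac{p}{\omega h},\ \ r\sqrt{\frac{p}{\omega h}}+\frac{rd_2}{\omega h}+\frac{r^2p}{\omega N}\right\}\right].\tag{1.2}$$

Our contributions, all under Assumption A below, are as follows.

First, we prove that any algorithm with error $h$ must read $\Psi$ design entries, up to logarithmic factors (Theorem 3.1). The algorithm may see all responses for free, choose entries adaptively, and compute without limit. The main tool is a weighted derivative inequality for adaptive algorithms with Gaussian inputs.

Second, we propose LR-RBS (**L**ow-**R**ank **R**andom **B**lock **S**earch), whose total number of operations matches this bound (Theorem 4.1). It requires $\omega h$ and $Np/\Psi$ to be at least polylogarithmic. It needs neither incoherence nor knowledge of the design covariance.

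Third, we show that coefficient recovery cannot be accelerated in this way. The usual rate $rd_2/N$ requires reading $Np$ entries, up to logarithmic factors (Proposition 3.2). Thus the term $Np$ is necessary for recovering the matrices at that rate, while for locating the change it can be too large by a polynomial factor.

**Table 1: Summary of costs** for $d\times d$ matrices, a constant jump and $N\gg rd$. Logarithmic factors are omitted.

| Method | Cost | Error in observations |
|---|---|---|
| LR-PGA (Liu et al.) | $Nd^2+d^3+N^2$ per iteration | $rd$ |
| LR-POA (Liu et al.) | $Nd^2+d^3$ per iteration | $rd$ |
| LR-RBS | $rd^3$ in total | $1$ |
| LR-RBS | $\Psi$ in total | $h$ |
| Any algorithm | at least $\Psi$ | $h$ |

### 1.1 Related works

The closest fast methods for regression are the covariance scans of Cho et al. (2025) and Cho and Li (2025), which run in time essentially linear in $Np$. We borrow their use of the products $Y_iX_i$. Their lower bounds concern the sample size, not the running time. Optimistic search (Kovács et al., 2024) reduces the number of gain function evaluations. Lu et al. (2017) obtained sublinear time for univariate mean changes by subsampling time points, and Soh and Chandrasekaran (2017) studied computational trade-offs within a family of convex change-point procedures. Projecting on an estimated direction of change, as we do, follows Wang and Samworth (2018).

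Our access model resembles regression with partially observed attributes (Cesa-Bianchi et al., 2011; Hazan and Koren, 2012), where the goal is prediction. Simchowitz et al. (2018) and Kacham and Woodruff (2023) proved adaptive lower bounds for recovering low-rank spikes from matrix-vector products and linear measurements. Recovery bounds do not settle our problem, because a change can be located using an estimate whose correlation with the jump tends to zero.

Our lower bound builds on the Fourier growth of decision trees (Tal, 2020; Sherstov et al., 2021). Lemma A.1 adapts the martingale induction of Girish et al. (2021), and the idea of combining such bounds with Gaussian interpolation is due to Bansal and Sinha (2021). Those growth bounds depend on the number of queries. Ours allows arbitrary weights and depends on which sets of entries can be read together, which is what produces the dependence on $r$, $h$ and $N$ in (1.2).

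### 1.2 Article organization and notation

Section 2 specifies the model. Section 3 gives the lower bounds, Section 4 the algorithm, and Section 5 the resulting trade-off. Section 6 concludes. Proofs are in Appendices A–C.

**Notation.** We use $\|\cdot\|_F$, $\|\cdot\|_{op}$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms, and $\rho_l(\cdot)$ for the $l$-th largest singular value. The sub-Gaussian norm $\|\cdot\|_{\psi_2}$ of a vector is the supremum over its unit projections. We set $[n]=\{1,\dots,n\}$, $L=\log(Np)$ and $\delta=\Theta_2^*-\Theta_1^*$. Constants $c,C$ may change between occurrences and depend only on the constants in (A.3).

## 2 Model setup and methodology

### 2.1 Model setup

Throughout, $1\le r\le d_1$, $0<\omega\le1/2000$, and $h$ is an integer with $1/\omega\le h\le N/16$. Fix constants $K_0,K\ge2$ and $0<\underline\lambda\le1\le\overline\lambda$. Let $\mathcal P$ be the class of models (1.1) satisfying the following conditions.

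**Assumption A.**

(A.1) (Location). $N\tau^*$ is an integer and $1/4\le\tau^*\le3/4$.

(A.2) (Rank and jump). $\operatorname{rank}(\Theta_j^*)\le r$ and $\|\Theta_j^*\|_F\le1$ for $j=1,2$, and $\|\delta\|_F^2\ge\omega$.

(A.3) (Design and noise). The pairs $(X_i,\epsilon_i)$ are independent. The vectors $\operatorname{vec}(X_i)$ are identically distributed and centered, with sub-Gaussian norm at most $K_0$ and covariance $\underline\lambda I\preceq\Sigma\preceq\overline\lambda I$. Moreover, $\mathbb E[\epsilon_i\mid X_i]=0$ and $\|\epsilon_i\|_{\psi_2}\le K$.

Condition (A.3) is the compressed sensing setting of Liu et al. We do not impose their condition comparing the jump with the nuclear norms of the coefficients. Let $\mathcal P_0\subset\mathcal P$ be the subclass with standard Gaussian design and independent, identically distributed Gaussian noise of unknown variance.

### 2.2 Measuring the cost

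A *$T$-query algorithm* receives $Y_1,\dots,Y_N$ and then reads at most $T$ entries of $X_1,\dots,X_N$. Each choice may depend on everything seen so far and on a random seed. Any program that runs in time $T$ on the stored data is of this form.

For the upper bound we count all operations. Reading an entry, drawing a random index and performing a real arithmetic operation each have unit cost. As usual, a symmetric $k\times k$ eigendecomposition costs $O(k^3)$.

## 3 Lower bounds for adaptive algorithms

### 3.1 Method

We take $\Theta_1^*=\Theta$ and $\Theta_2^*=-\Theta$, where $\Theta$ is proportional to $UV^\top$ for Gaussian factors with $r$ columns. An algorithm with error $h$ must determine the sign of the coefficient on a window of $2h+1$ observations.

A direct second moment calculation is not available, because the entries read depend on the data. Moreover, the algorithm may detect the signal and learn a submatrix of $\Theta$ while still being unable to determine this sign.

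We instead give the window the coefficient $\lambda\Theta$ and differentiate the acceptance probability in $\lambda\in[-1,1]$. Repeated integration by parts in $U$ and $V$ expresses this derivative through higher derivatives, indexed by paths and cycles in the bipartite graph of rows and columns. Lemma A.1 bounds each of them by a count of such paths or cycles among the entries read.

### 3.2 Main results

**Theorem 3.1.** Suppose a $T$-query algorithm satisfies $\mathbb P(N|\widehat\tau-\tau^*|\le h)\ge3/4$ for every model in $\mathcal P_0$. Then, for an absolute constant $c>0$,

$$T\wedge Np\ \ge\ c\,L^{-16}\,\Psi .$$

In particular, if $Np<cL^{-16}\Psi$, no estimator has this accuracy.

The next result shows that recovering the coefficients is more expensive.

**Proposition 3.2.** If $T\ge rd_2p$, every $T$-query estimator satisfies

$$\sup_{\mathcal P}\ \mathbb E\|\widehat\Theta_1-\Theta_1^*\|_F^2\ \ge\ \frac{c\,rd_2p}{L^2T}.$$

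Hence, when $N\ge CL^2rd_2$, a risk of order $rd_2/N$ requires $T\gtrsim Np/L^2$. Both results are proved in Appendix B.

## 4 Low-rank random block search algorithm

### 4.1 Method

Define $\mu_j$ by $\operatorname{vec}(\mu_j)=\Sigma\operatorname{vec}(\Theta_j^*)$, so that $Y_iX_i$ has mean $\mu_j$ on segment $j$. Put $\mu=\mu_1-\mu_2$. Given $A$ with $\|A\|_F=1$ and $\langle A,\mu\rangle^2\gtrsim1/h$, averages of $\langle A,Y_iX_i\rangle$ over $h$ observations distinguish the segments, and bisection locates the change.

Such an $A$ may be supported on a small block, so we estimate $\mu$ only on random blocks. If $\mu$ is coherent, useful blocks are rare, but they are stronger and need fewer observations. We therefore trade the number of blocks against the observations per block, following Levin's work investment strategy (see Goldreich, 2014).

Let $C_Y,C_0$ be large constants and $c_0$ a small constant. Define

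$$Z_i=Y_i\mathbf 1_{\{|Y_i|\le C_Y\sqrt L\}}X_i,\qquad \zeta=C_0L^2,\qquad H=\frac{\omega h}{\zeta}\wedge p,\qquad \bar N=\frac{\omega N}{\zeta},$$

$$B=\frac pH\wedge\max\Big\{r\sqrt{\frac pH},\ \frac{rd_2}H,\ \frac{r^2p}{\bar N}\Big\}.$$

If $B=p/H$, we use the *direct mode* and set $m=p\wedge B^2$. Otherwise we use the *spectral mode* and set $m=p\wedge(B/r)^2$. The block dimensions are

$$k_1=d_1\wedge\lceil\sqrt m\,\rceil,\qquad k_2=k_1\vee\lceil m/k_1\rceil .$$

A *scale* is a number $\ell\in\{1,2,4,\dots\}$ with $\ell\le p/(k_1k_2)$. For each scale, put

$$n_\ell=\Big\lceil\frac{\zeta Bp}{100\,\omega m\ell}\Big\rceil,\qquad h_\ell=\Big\lceil\frac{\zeta H}{4\omega\ell}\Big\rceil,\qquad \gamma_\ell=\sqrt{\frac{c_0\omega\ell}{H}} .$$

Starting from each end of the sample, form three consecutive training batches of size $n_\ell$, followed by one validation batch of size $h_\ell$.

**Algorithm 1 (LR-RBS).**

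1. For each scale $\ell$, repeat the following trial $\lceil\zeta\ell\rceil$ times.
   - Draw a block $\mathcal J$ of $k_1$ rows and $k_2$ columns uniformly at random.
   - For $s=1,2,3$, let $\widehat M_s$ be the average of $(Z_i)_{\mathcal J}$ over the $s$-th left training batch minus its average over the $s$-th right training batch.
   - In direct mode, set $P=I_{k_1}$. In spectral mode, let $P$ project on the top $2r\wedge k_1$ eigenvectors of $\widehat M_1\widehat M_2^\top+\widehat M_2\widehat M_1^\top$.
   - Set $A=P\widehat M_3/\|P\widehat M_3\|_F$, with $0/0=0$, and extend $A$ by zero outside $\mathcal J$.
   - Let $\widehat\alpha_1,\widehat\alpha_2$ be the averages of $\langle A,Z_i\rangle$ over the left and right validation batches. If $\widehat\alpha_1-\widehat\alpha_2\ge0.8\gamma_\ell$, accept the trial and go to step 3.
2. If no trial is accepted, return $\widehat\tau=1/2$.
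3. Set $(t_-,t_+)=(\lceil N/4\rceil,\lfloor3N/4\rfloor)$. While $t_+-t_->1$, put $t=\lfloor(t_-+t_+)/2\rfloor$ and average $\langle A,Z_i\rangle$ over $t<i\le t+h_\ell$. Set $t_-=t$ if the average exceeds $(\widehat\alpha_1+\widehat\alpha_2)/2$, and $t_+=t$ otherwise.
4. Return $\widehat\tau=t_-/N$.

### 4.2 Main results

**Theorem 4.1.** Suppose $\omega h\ge CL^2$ and $Np\ge CL^4\Psi$. Then Algorithm 1 uses $O(L^7\Psi)$ operations, and for every model in $\mathcal P$,

$$\mathbb P(N|\widehat\tau-\tau^*|\le h)\ge1-(Np)^{-1}.$$

For a general covariance, $\mu$ need not have low rank. The proof, given in Appendix C, uses only that $\mu$ is correlated with the low-rank matrix $-\delta$.

## 5 The optimal trade-off

Let $T^*(h)$ be the least worst-case number of operations needed to attain error $h$ with probability $3/4$ over $\mathcal P$. The two theorems give the following.

**Corollary 5.1 (Exact low-rank case).** If $\omega h\ge CL^2$ and $Np\ge CL^4\Psi$, then

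$$cL^{-16}\Psi\le T^*(h)\le CL^7\Psi .$$

If $Np<cL^{-16}\Psi$, then $T^*(h)=\infty$.

**Corollary 5.2 (Near low-rank case).** Let $0<q\le1$ and $R_q\ge16\omega^{q/2}$. Replace the rank condition in (A.2) by $\sum_l\rho_l(\Theta_j^*)^q\le R_q$. Then Corollary 5.1 holds with $r$ in (1.2) replaced by

$$r_q=d_1\wedge(R_q\omega^{-q/2})^{2/(2-q)} .$$

**Table 2: The three regimes** for $d\times d$ matrices, constant $\omega$, $N\gg rd$ and $h\le d^2$. Logarithmic factors are omitted.

| Target error | Optimal cost |
|---|---|
| $h\ge(N\wedge d^2)/r^2$ | $d^4/h$ |
| $N^2/(rd)^2\le h\le N/r^2$ | $r^2d^4/N$ |
| $h\le N^2/(rd)^2\wedge d^2/r^2$ | $rd^3/\sqrt h$ |

In the first regime, low rank gives no computational advantage. In the second, the cost does not depend on $h$. Hence, for $rd\ll N\ll d^2$, the best attainable error falls by a factor of about $d^2/N$ as the budget crosses a polylogarithmic window around $r^2d^4/N$.

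The second regime also shows that more data reduce the running time. Take $r=1$ and $h=d$, the order of accuracy guaranteed for LR-POA. The optimal cost is about $d^{11/4}$ when $N=d^{5/4}$, and about $d^{5/2}$ when $N=d^{3/2}$. One iteration of LR-POA costs $d^{13/4}$ and $d^{7/2}$, respectively.

## 6 Conclusion

We determined, up to logarithmic factors, the cost of locating one interior change-point in low-rank trace regression with a sub-Gaussian design. Several limitations remain. The logarithmic exponents are large, and we make no claim about practical speed at moderate dimensions. The algorithm assumes random access to the data and is tuned using $r$, $\omega$ and the constants in (A.3). Multiple change-points and multiresponse regression are not treated.

## Appendix A. Derivatives of adaptive algorithms

**Lemma A.1.** Let $n\ge2$. Suppose a deterministic algorithm adaptively reads distinct coordinates of $z\in\mathbb R^n$ and outputs $\phi(z)\in[0,1]$. Suppose the set of coordinates read always belongs to a family $\mathcal R$. Put $\Phi(x)=\mathbb E\phi(x+G)$ with $G\sim N(0,I_n)$. Then, for every $k\ge1$, every array $\alpha$ indexed by $[n]^k$ and every $x$,

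$$\Big|\sum_{e\in[n]^k}\alpha_e\,\partial_{e_1}\!\cdots\partial_{e_k}\Phi(x)\Big|\le(Ck^3\log n)^{k/2}\|\alpha\|_{\mathcal R},\qquad \|\alpha\|_{\mathcal R}^2=\max_{R\in\mathcal R}\sum_{e\in R^k}\alpha_e^2 .$$

*Proof.* By translating the input, assume $x=0$. Realize the answer to the $t$-th read as $W(t)-W(t-1)$ for a Brownian motion $W$. For $f\in[n]$, let

$$W_f(t)=\int_0^t\mathbf 1\{f\text{ is being read}\}\,dW .$$

These are orthogonal martingales with brackets $s_f(t)\in[0,1]$, and $s_f(n)$ indicates whether $f$ is read. For an array $\kappa$ of order $j$, define $I_\kappa=\kappa$ if $j=0$, and otherwise

$$I_\kappa(t)=\sum_f\int_0^tI_{\kappa(\cdot,f)}\,dW_f .$$

Given the transcript, the unread coordinates are independent standard normal variables. Therefore

$$\Phi(x)=\mathbb E\Big[\phi\,\exp\Big(\sum_fx_fW_f(n)-\frac12\sum_fx_f^2s_f(n)\Big)\Big].$$

For a continuous martingale $M$ started at zero, the coefficient of $u^k$ in $\exp(uM-u^2\langle M\rangle/2)$ is the $k$-fold iterated integral of $M$ (Revuz and Yor, 1999, Chapter IV). So the sum in the lemma equals $\sum_\pi\mathbb E[\phi I_{\alpha^\pi}(n)]$, where $\alpha^\pi$ ranges over the $k!$ permutations of the indices of $\alpha$. Permutations preserve $\|\cdot\|_{\mathcal R}$, so it suffices to prove

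$$\mathbb E|I_\alpha(n)|\le(Ck\log n)^{k/2}\|\alpha\|_{\mathcal R}.\tag{A.1}$$

Tuples contained in no $R\in\mathcal R$ contribute nothing, and we set their coefficients to zero. Normalize $\|\alpha\|_{\mathcal R}=1$, so that all $|\alpha_e|\le1$. A *slice* of order $j$ is an array obtained by fixing the last $k-j$ indices of $\alpha$. For such a slice, put

$$v_\kappa(t)=n^{j-k}+\sum_{e\in[n]^j}\kappa_e^2\prod_{l=1}^js_{e_l}(t).$$

This process is nondecreasing, lies in $[n^{-k},2n^k]$, and satisfies $\sum_fs_f(t)v_{\kappa(\cdot,f)}(t)\le v_\kappa(t)$.

Let $\Lambda=Ck\log n$. We claim that, with probability at least $1-n^{-3k}$,

$$I_\kappa(t)^2\le\Lambda^jv_\kappa(t)\quad\text{for all }t\le n,\ j\le k\text{ and slices }\kappa\text{ of order }j.\tag{A.2}$$

This is automatic for $j=0$. If it fails, take a failing slice of smallest order $j$ and a failing time $t$. By minimality,

$$\langle I_\kappa\rangle_t=\sum_f\int_0^tI_{\kappa(\cdot,f)}^2\,ds_f\le\Lambda^{j-1}v_\kappa(t).$$

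Choose $v\in 2^{\mathbb Z}$ with $v/2<v_\kappa(t)\le v$. Then $I_\kappa(t)^2>\Lambda^jv/2$ and $\langle I_\kappa\rangle_t\le\Lambda^{j-1}v$. For fixed $\kappa$ and $v$, the exponential martingale inequality bounds the probability that such a time exists by $2e^{-\Lambda/4}$. There are at most $2n^k$ slices and $O(k\log n)$ values of $v$, which proves the claim.

On the event (A.2), we have $I_\alpha(n)^2\le2\Lambda^k$. Applying Doob's inequality $k$ times gives $\mathbb EI_\alpha(n)^2\le(4n)^k$. By Cauchy–Schwarz, the complementary event contributes at most $(4n)^{k/2}n^{-3k/2}\le1$ to $\mathbb E|I_\alpha(n)|$. This proves (A.1). ∎

We now pass to regression. Given matrices $\theta_1,\dots,\theta_N$ with $\|\theta_i\|_F<1/2$, consider the model

$$Y_i=\langle X_i,\theta_i\rangle+\epsilon_i,\qquad X_i\text{ standard Gaussian},\qquad\epsilon_i\sim N(0,1-\|\theta_i\|_F^2),\tag{A.3}$$

with all $X_i,\epsilon_i$ independent. Let $F(\theta)$ be the acceptance probability of a query algorithm with binary output. For a position $e\in[d_1]\times[d_2]$ and $u\in[-1,1]^N$, put

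$$D_e^u=\sum_iu_i\frac{\partial}{\partial\theta_{i,e}},\qquad S_e^u=\#\{i:u_i\ne0\text{ and }X_{i,e}\text{ is read}\}.$$

**Lemma A.2.** For $u^1,\dots,u^k\in[-1,1]^N$ and any array $\alpha$ indexed by $k$-tuples of positions,

$$\Big|\sum_e\alpha_eD_{e_1}^{u^1}\cdots D_{e_k}^{u^k}F(\theta)\Big|\le(Ck^3L)^k\max\Big(\sum_e\alpha_e^2\prod_{l=1}^kS_{e_l}^{u^l}\Big)^{1/2},$$

where the maximum is over all sets of entries that the algorithm can read.

*Proof.* By averaging, we may fix the seed. The vector $(\operatorname{vec}X_i,Y_i)$ has unit variances, and its only nonzero covariances are $\operatorname{Cov}(X_{i,e},Y_i)=\theta_{i,e}$. Its covariance matrix therefore exceeds $I/2$. Write the whole data set as $G'+G/\sqrt2$, with $G$ standard Gaussian and $G'$ an independent Gaussian vector. Then $F=\mathbb E\Phi(G')$, where $\Phi(x)=\mathbb E\phi(x+G/\sqrt2)$ is smooth with bounded derivatives.

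Differentiating a Gaussian expectation in an off-diagonal covariance inserts the corresponding mixed second derivative (Price, 1958). Thus each $\partial/\partial\theta_{i,e}$ acts on $\Phi$ as $\partial_{Y_i}\partial_{X_{i,e}}$. Apply Lemma A.1 conditionally on $G'$, with $n=N(p+1)$ and order $2k$, to the array with value $\alpha_e\prod_lu^l_{i_l}$ at $(Y_{i_1},X_{i_1,e_1},\dots,Y_{i_k},X_{i_k,e_k})$. On any read set, its sum of squares is at most $\sum_e\alpha_e^2\prod_lS^{u^l}_{e_l}$. Rescaling $G$ costs a factor $2^k$. ∎

## Appendix B. Proofs for Section 3

### B.1 Proof of Theorem 3.1

We may assume $T\le Np$. Put

$$w=2h+1,\qquad\beta=\frac\omega p,\qquad B_T=\beta T,\qquad x=\beta^2wT,\qquad y=\frac{\beta^2NT}{r^2}.$$

We must show that $B_T$ is at least $cL^{-16}$ times the bracket in (1.2).

**Step 1: interpolation.** Let $n_0=\lfloor N/2\rfloor$ and $\mathcal W=\{n_0+1,\dots,n_0+w\}$. Accept if $N\widehat\tau>n_0+h$. In (A.3), take $\theta_i=u_i\Theta$, where $u_i$ equals $1$ before $\mathcal W$, $\lambda$ on $\mathcal W$, and $-1$ after $\mathcal W$. Write $F_\lambda(\Theta)$ for the acceptance probability.

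If $\operatorname{rank}\Theta\le r$ and $\omega/4\le\|\Theta\|_F^2<1/4$, the models with $\lambda=\pm1$ belong to $\mathcal P_0$. Their change-points are $n_0+w$ and $n_0$, so

$$F_1(\Theta)-F_{-1}(\Theta)\ge1/2.\tag{B.1}$$

We have $\partial_\lambda F_\lambda=\langle\Theta,g(\Theta)\rangle$, where $g_e=D_e^{\mathbf 1_{\mathcal W}}F$ is evaluated at $\theta_i=u_i\Theta$. The derivative $\partial_e=\partial/\partial\Theta_e$ acts as $D_e^u$. Let $S_e$ count all reads at position $e$, and let $S'_e$ count those in $\mathcal W$. Lemma A.2 gives

$$\Big|\sum_e\alpha_e\,\partial_{e_2}\!\cdots\partial_{e_k}g_{e_1}\Big|\le(Ck^3L)^k\max\Big(\sum_e\alpha_e^2S'_{e_1}S_{e_2}\cdots S_{e_k}\Big)^{1/2},\tag{B.2}$$

where $S'_e\le w\wedge S_e$, $S_e\le N$ and $\sum_eS_e\le T$.

Taking every entry of $\Theta$ equal to $\sqrt\beta$, we obtain from (B.1) and the case $k=1$ of (B.2) that

$$B_T\ge cL^{-2}.\tag{B.3}$$

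**Step 2: the prior.** Until Step 6, assume $d_1\ge C_*L^2$ for a large absolute constant $C_*$. Let $\Theta=\sigma UV^\top$, where $\sigma^2=\beta/r$ and $U\in\mathbb R^{d_1\times r}$, $V\in\mathbb R^{d_2\times r}$ are independent standard Gaussian matrices. Define the cutoff

$$\chi=\psi\big(\|U\|_{op}/\sqrt{d_1}\big)\,\psi\big(\|V\|_{op}/\sqrt{d_2}\big),\qquad\psi(t)=(4-t)_+\wedge1 .$$

On its support, $\|\Theta\|_F\le16\sqrt\omega<1/2$. The bound $\mathbb P(\|U\|_{op}>\sqrt{d_1}+\sqrt r+t)\le e^{-t^2/2}$ (Davidson and Szarek, 2001), and its analogue for $V$, give $\mathbb P(\chi\neq1)\le2e^{-d_1/2}$.

Given $U$, the variable $\|UV^\top\|_F^2$ has mean $d_2\|U\|_F^2$ and variance at most $2d_2\|U\|_F^4$. Applying Chebyshev's inequality to it and to $\|U\|_F^2$ gives $\|\Theta\|_F^2\ge\omega/4$ with probability at least $1-16/d_1$. Hence $\mathbb E[\chi(F_1-F_{-1})]\ge1/4$, and we may fix $\lambda\in[-1,1]$ such that

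$$\mathbb E\,\chi\langle\Theta,g\rangle\ge1/8.\tag{B.4}$$

**Step 3: integration by parts.** For a smooth matrix-valued function $f$ of $\Theta$, define

$$\operatorname{div}f=\sum_{a,b}\partial_{ab}f_{ab},\qquad(\mathcal Kf)_{a'b'}=\sum_{a,b}\partial_{ab'}\partial_{a'b}f_{ab}.$$

Write $\simeq$ for equality up to terms containing a derivative of $\chi$. Gaussian integration by parts in the entries $V_{bs}$ gives

$$\mathbb E\,\chi\langle\Theta,f\rangle\simeq\sigma^2\,\mathbb E\,\chi\sum_{a,a',b}(UU^\top)_{aa'}\,\partial_{a'b}f_{ab}.\tag{B.5}$$

A second integration by parts, in the entries $U_{as}$, gives

$$\mathbb E\,\chi\langle\Theta,f\rangle\simeq\beta\,\mathbb E\,\chi\operatorname{div}f+\frac\beta r\,\mathbb E\,\chi\langle\Theta,\mathcal Kf\rangle .$$

Applying this successively to $g,\mathcal Kg,\dots,\mathcal K^{J-1}g$ yields

$$\mathbb E\,\chi\langle\Theta,g\rangle\simeq\beta\sum_{j=0}^{J-1}\Big(\frac\beta r\Big)^j\mathbb E\,\chi\operatorname{div}\mathcal K^jg+\Big(\frac\beta r\Big)^J\mathbb E\,\chi\langle\Theta,\mathcal K^Jg\rangle.\tag{B.6}$$

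We bound the omitted terms for $J\le12L$. Each integration by parts omits at most $p^2$ terms. Each term is the expectation of a constant at most one times three factors:

- an entry of $U$, which is at most $4\sqrt{d_1}$ in absolute value on the support of $\chi$;
- a first partial derivative of $\chi$, which is at most one in absolute value and vanishes outside an event of probability $2e^{-d_1/2}$;
- an entry of $\mathcal K^jg$ with $j<J$, or a first derivative of such an entry.

The last factor is a sum of $p^j$ derivatives of entries of $g$, so by (B.2) it is at most $e^{CL^2}$ in absolute value. The total error in (B.5) or (B.6) is thus at most $e^{CL^2-d_1/2}\le1/16$ when $C_*$ is large.

**Step 4: counting paths and cycles.** By definition,

$$(\mathcal K^jg)_{a_jb_j}=\sum_{a_0,b_0,\dots,a_{j-1},b_{j-1}}\Big(\prod_{l=1}^j\partial_{a_{l-1}b_l}\partial_{a_lb_{l-1}}\Big)g_{a_0b_0}.$$

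Call $(a_0,b_0)$ layer $0$, and call the two positions $(a_{l-1},b_l)$ and $(a_l,b_{l-1})$ layer $l$. The divergence adds the position $(a_j,b_j)$, which we call layer $j+1$. The ordered list of positions determines all the indices, so the associated array in (B.2) has entries in $\{0,1\}$.

In $\operatorname{div}\mathcal K^jg$, the odd layers consist of $j+1$ positions and contain each index variable exactly once. Bound the count in layer $0$ by $w$, and the other $j$ counts in even layers by $N$. The remaining sum factorizes, so the weighted sum in (B.2) is at most $wN^jT^{j+1}$.

In $\langle\Theta,\mathcal K^Jg\rangle$ with $J$ odd, the layers $1,3,\dots,J$ consist of $J+1$ positions and again contain each index variable exactly once. The weighted sum is therefore at most $\max_e\Theta_e^2\cdot wN^{J-1}T^{J+1}$. The variables $\Theta_e/\sqrt\beta$ are uniformly sub-exponential, so $\mathbb E\max_e|\Theta_e|\le CL\sqrt\beta$.

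Put $\Lambda_J=CJ^3L$. Substituting these bounds in (B.6) and using (B.4) gives, for odd $J\le12L$,

$$\frac1{16}\le\sqrt x\sum_{j=0}^{J-1}\Lambda_J^{2j+2}y^{j/2}+CL\,\Lambda_J^{2J+1}\frac{\sqrt{xB_T}}r\,y^{(J-1)/2}.\tag{B.7}$$

**Step 5: three necessary conditions.** Taking $J=1$ in (B.7) gives

$$L^4x+L^8xB_T/r^2\ge c.\tag{B.8}$$

Next take an odd $J\in[10L,12L]$, so that $\Lambda_J\le CL^4$. Suppose $\Lambda_J^2\sqrt y\le1/e$. Since $B_T\le N$, the right side of (B.7) is then at most

$$\sqrt x\,\big(2\Lambda_J^2+CL\Lambda_J^3\sqrt N e^{1-J}\big)\le CL^8\sqrt x .$$

Whether or not this supposition holds, we conclude that

$$x\vee y\ge cL^{-16}.\tag{B.9}$$

Finally, apply (B.2) with $k=2$ to (B.5) with $f=g$. On the support of $\chi$, the weighted sum is

$$\sigma^4\sum_{a,a',b}(UU^\top)_{aa'}^2S'_{ab}S_{a'b}\le\sigma^4wT\cdot16d_1\max_{a'}\|U_{a'\cdot}\|_2^2 .$$

Since $\mathbb E\max_{a'}\|U_{a'\cdot}\|_2^2\le CrL$, inequality (B.4) implies

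$$L^5xd_1/r\ge c.\tag{B.10}$$

Recall that $x=B_T\omega w/p$, $y=B_T\omega N/(r^2p)$ and $w\le3h$. Let $c'>0$ be sufficiently small. If $x\ge c'L^{-16}$, then $B_T\ge cL^{-16}p/(\omega h)$. Otherwise (B.8), (B.9) and (B.10) give, respectively,

$$B_T\ge\frac{cr}{L^4}\sqrt{\frac p{\omega h}},\qquad B_T\ge\frac{c\,r^2p}{L^{16}\omega N},\qquad B_T\ge\frac{c\,rd_2}{L^5\omega h}.$$

In either case, combining with (B.3) proves the theorem for $d_1\ge C_*L^2$.

**Step 6: small dimensions.** If $d_2<C_*L^2$, then $\omega h\ge1$ implies $\Psi\le CL^4p/\omega$, and (B.3) suffices.

If $d_1<C_*L^2\le d_2$, use the rank-one prior with $U$ fixed to the all-ones vector. Step 2 holds with exceptional probabilities $e^{-d_2/2}$ and $8/d_2$. Identity (B.5) integrates only over $V$, and its error is at most $e^{CL^2-d_2/2}$. Hence (B.10) holds with $r=1$, so $B_T\ge cL^{-7}p/(\omega h)$. Together with (B.3), this completes the proof. ∎

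### B.2 Proof of Proposition 3.2

We use Assouad's method. Split the rows into $r$ groups of size at least $d_1/(2r)$, and call the intersection of a group with a column a *cell*. On each of the $rd_2$ cells, let $\Theta_1^*$ be constant and equal to $\pm\eta$, with independent uniform signs and $\eta^2=c_1rd_2/(L^2T)$. For small $c_1$, this matrix has rank at most $r$ and norm at most $0.1$. Fix a rank-one $\Theta_2^*$ of norm $0.4$, and use (A.3) with the change at $\lfloor N/2\rfloor$. These models lie in $\mathcal P$.

Guess the sign of a cell by the sign of the average of $\widehat\Theta_1$ over it. A wrong guess contributes at least $\eta^2d_1/(2r)$ to the squared error.

For a given cell, modify the algorithm to stop and guess $+$ just before it exceeds $T'=10T/(rd_2)$ reads in that cell. Apply Lemma A.2 with $k=1$ along the segment joining the two signs. Flipping the sign changes the modified acceptance probability by at most $CL\eta\sqrt{T'}\le1/5$. So the modified guess is wrong with probability at least $2/5$.

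On every run, at most one tenth of the cells receive more than $T'$ reads. The original guesses are therefore wrong on an expected fraction at least $3/10$ of the cells, and the risk is at least $0.15\,p\eta^2$. ∎

## Appendix C. Proofs for Sections 4 and 5

### C.1 Proof of Theorem 4.1

**Step 1: parameters and cost.** We have $B\le\zeta\omega\Psi/p$, so the hypotheses give $1\le H\le\bar N$ and $1\le B\le\bar N$. In both modes,

$$\frac pH\le m\le k_1k_2\le4m,\qquad k_1\le k_2\le d_2,\qquad H\le\frac{Bp}m\le\bar N.\tag{C.1}$$

For the last pair of inequalities, note that $Bp/m$ equals $B\vee H$ in direct mode and $B\vee(r^2p/B)$ in spectral mode. In spectral mode, $k_1\ge d_1\wedge(B/r)$, and the definitions of $B$ and $m$ also give

$$r\sqrt{k_1k_2}\le2B,\qquad Bk_1\ge rp/H.\tag{C.2}$$

Every scale satisfies $\ell\le p/m\le H$. Therefore

$$B\le n_\ell\le N/50,\qquad h_\ell\le h/2,\qquad k_1k_2(n_\ell+h_\ell)\le\frac{C\zeta Bp}{\omega\ell}.$$

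Thus the left batches precede the change and the right batches follow it. The training batches at scale $\ell$ are disjoint from its validation batches and search windows.

The matrix operations in a trial cost $O(k_1^2k_2)$. This is $O(k_1k_2n_\ell)$, because $k_1\le2\sqrt m\le2B$. Summing over trials and scales gives a total cost $O(\zeta^2LBp/\omega)=O(L^7\Psi)$, which also covers the bisection.

**Step 2: noise bounds.** The responses have bounded sub-Gaussian norm. For large $C_Y$, Hölder's inequality gives $\|\mathbb EZ_i-\mu_j\|_F\le1/N$ on segment $j$. Also $\|\operatorname{vec}Z_i\|_{\psi_2}\le C\sqrt L$.

Fix a block. Let $E$ be the error on that block of an average of $n$ matrices $Z_i$ from one segment, or the difference of two such errors. Then $\|\operatorname{vec}E\|_{\psi_2}^2\le CL/n$. Put $\nu=C_1L^2/n$, where $C_1$ is large and does not depend on $C_0$. For a fixed matrix $A'$ and a fixed projector $\Pi$ of rank at most $k_1$, each of

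$$|\langle A',E\rangle|\le\sqrt\nu\,\|A'\|_F,\qquad\|E\|_{op}^2\le\nu k_2,\qquad\|E\Pi\|_{op}^2\le\nu k_1\tag{C.3}$$

holds with probability at least $1-(Np)^{-10}$. The first is the sub-Gaussian tail bound. The other two follow by a union bound over $1/4$-nets of the relevant spheres.

For the analysis, let all trials be carried out. There are at most $4\zeta p$ of them. In each we use at most $N+20$ instances of (C.3), always with $A'$ or $\Pi$ independent of $E$ given the block. All these instances hold together with probability at least $1-(Np)^{-7}$, and we assume this below.

**Step 3: a good block is drawn.** The matrix $\Gamma=-\delta/\|\delta\|_F$ has rank at most $2r$ and unit norm, and

$$\langle\mu,\Gamma\rangle\ge\underline\lambda\|\delta\|_F,\qquad\|\mu\|_F\le\overline\lambda\|\delta\|_F.\tag{C.4}$$

Let $\pi=k_1k_2/p$ and $Q=\sum_{l\le2r}\rho_l(\mu_{\mathcal J})^2$. Since $\Gamma_{\mathcal J}$ has rank at most $2r$, we have $\langle\mu_{\mathcal J},\Gamma_{\mathcal J}\rangle\le\sqrt Q\,\|\Gamma_{\mathcal J}\|_F$. Averaging over $\mathcal J$ and using Cauchy–Schwarz gives $\mathbb EQ\ge\pi\underline\lambda^2\|\delta\|_F^2$.

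The variable $\xi=4Q/(\pi\underline\lambda^2\|\delta\|_F^2)$ thus satisfies $\mathbb E\xi\ge4$ and $\xi\le C/\pi$. Hence $\xi\le1+C\sum_\ell\ell\,\mathbf 1_{\{\xi\ge\ell\}}$, where the sum is over the $O(L)$ scales. Some scale therefore has $\mathbb P(\xi\ge\ell)\ge c/(\ell L)$. For large $C_0$, with probability at least $1-(Np)^{-2}$, some trial at this scale has

$$Q\ge Q_0:=\frac{\underline\lambda^2\omega\ell m}{4p}.$$

**Step 4: a good block gives a good direction.** Fix such a trial, and write $M=\mu_{\mathcal J}$ and $\widehat M_s=M+E_s$. With $n=n_\ell$, we have $\nu\le\varepsilon Q_0/B$, where $\varepsilon=400C_1/(C_0\underline\lambda^2)$ can be made arbitrarily small.

We claim that $\|PM\|_F^2\ge Q/2$. This is clear in direct mode. In spectral mode, every projector $P'$ of rank $2r\wedge k_1$ satisfies

$$\operatorname{tr}(P'\widehat M_1\widehat M_2^\top)-\|P'M\|_F^2=\langle P'M,E_1+E_2\rangle+\operatorname{tr}(P'E_1E_2^\top).$$

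Use (C.3) with the projectors on the row spaces of $M$ and of $E_1$, together with $\|P'M\|_*\le\sqrt{2rQ}$. By (C.2), the right side is bounded in absolute value, uniformly in $P'$, by

$$2\sqrt{2rQ\nu k_1}+2r\nu\sqrt{k_1k_2}\le(4\sqrt\varepsilon+4\varepsilon)Q\le Q/4 .$$

The projector $P$ maximizes the trace, and $\max_{P'}\|P'M\|_F^2=Q$. The claim follows.

Since $E_3$ is independent of $P$, (C.3) now gives

$$\langle P\widehat M_3,M\rangle\ge\tfrac12\|PM\|_F^2,\qquad\|P\widehat M_3\|_F^2\le2\|PM\|_F^2+2\nu k_2\operatorname{rank}P .$$

Thus $\langle A,\mu\rangle>0$, and

$$\langle A,\mu\rangle^2\ge cQ_0\min\Big\{1,\frac B{k_2\operatorname{rank}P}\Big\}\ge\frac{c\,\omega\ell}p\min\Big\{m,\frac{Bk_1}{\operatorname{rank}P}\Big\}\ge\frac{c_0\omega\ell}H=\gamma_\ell^2 .$$

The last inequality uses $m\ge p/H$, together with $B=p/H$ in direct mode and (C.2) in spectral mode. It fixes $c_0$, which depends only on $\underline\lambda$.

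**Step 5: validation and search.** For large $C_0$, we have $C_1L^2/h_\ell\le\gamma_\ell^2/100$ at every scale. So in every trial, each validation average, and each average over a search window contained in one segment, is within $\gamma_\ell/10$ of the corresponding $\langle A,\mu_j\rangle$. The trial of Step 4 therefore passes validation.

Consider any accepted trial. The search threshold is at least $0.4\gamma_\ell$ below $\widehat\alpha_1$ and at least $0.4\gamma_\ell$ above $\widehat\alpha_2$. A window inside segment $j$ has average within $0.2\gamma_\ell$ of $\widehat\alpha_j$, so it is classified correctly. The bisection thus preserves $t_-\le N\tau^*\le t_++h_\ell$, and its final error is at most $h_\ell+1\le h$. The total failure probability is at most $(Np)^{-7}+(Np)^{-2}\le(Np)^{-1}$. ∎

### C.2 Proof of Corollary 5.2

Changing $r$ by a constant factor changes $\Psi$ by at most a constant factor.

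For the lower bound, take $r=d_1\wedge\lfloor(R_q\omega^{-q/2}/16)^{2/(2-q)}\rfloor$, which is at least $1\vee(r_q/512)$. Every matrix used in Appendix B.1 has rank at most $r$ and Frobenius norm at most $16\sqrt\omega$. Hölder's inequality gives $\sum_l\rho_l^q\le16r^{1-q/2}\omega^{q/2}\le R_q$, so that proof applies.

For the upper bound, take $r=d_1\wedge\lceil C'r_q\rceil$. If $r=d_1$, Theorem 4.1 applies directly. Otherwise,

$$\sum_{l>r}\rho_l(\Theta_j^*)^2\le R_q(R_q/r)^{(2-q)/q}=\omega(r_q/r)^{(2-q)/q}\le\omega/C'.$$

For large $C'$, there is therefore a matrix $\delta'$ of rank at most $2r$ with $\|\delta-\delta'\|_F\le\underline\lambda\|\delta\|_F/(4\overline\lambda)$. Then $\Gamma=-\delta'/\|\delta'\|_F$ satisfies (C.4) with $\underline\lambda/2$ in place of $\underline\lambda$. The proof of Theorem 4.1 uses the rank assumption nowhere else. ∎

## References

Bansal, N. and Sinha, M. (2021). $k$-Forrelation optimally separates quantum and classical query complexity. *STOC*.

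Cesa-Bianchi, N., Shalev-Shwartz, S. and Shamir, O. (2011). Efficient learning with partially observed attributes. *Journal of Machine Learning Research* **12**.

Cho, H., Kley, T. and Li, H. (2025). Detection and inference of changes in high-dimensional linear regression with non-sparse structures. arXiv:2402.06915.

Cho, H. and Li, H. (2025). Covariance scanning for adaptively optimal change point detection in high-dimensional linear models. arXiv:2507.02552.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. I.

Girish, U., Tal, A. and Wu, K. (2021). Fourier growth of parity decision trees. arXiv:2103.11604.

Goldreich, O. (2014). On multiple input problems in property testing. *APPROX/RANDOM*.

Hazan, E. and Koren, T. (2012). Linear regression with limited observation. *ICML*.

Kacham, P. and Woodruff, D. P. (2023). Lower bounds on adaptive sensing for matrix recovery. arXiv:2311.17281.

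Kovács, S., Li, H., Haubner, L., Munk, A. and Bühlmann, P. (2024). Optimistic search: Change point estimation for large-scale data via adaptive logarithmic queries. *Journal of Machine Learning Research* **25**.

Liu, B., Liu, Y., Liu, Z. and Zhang, L. Optimized accelerated algorithms for large-scale dynamic low-rank matrix recovery. Preprint.

Lu, Z., Banerjee, M. and Michailidis, G. (2017). Intelligent sampling and inference for multiple change points in extremely long data sequences. arXiv:1710.07420.

Price, R. (1958). A useful theorem for nonlinear devices having Gaussian inputs. *IRE Transactions on Information Theory* **4**.

Revuz, D. and Yor, M. (1999). *Continuous Martingales and Brownian Motion*, 3rd ed. Springer.

Sherstov, A. A., Storozhenko, A. A. and Wu, P. (2021). An optimal separation of randomized and quantum query complexity. *STOC*.

Shi, L., Wang, G. and Zou, C. (2024). Low-rank matrix estimation in the presence of change-points. *Journal of Machine Learning Research* **25**.

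Simchowitz, M., El Alaoui, A. and Recht, B. (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*.

Soh, Y. S. and Chandrasekaran, V. (2017). High-dimensional change-point estimation: Combining filtering with convex optimization. *Applied and Computational Harmonic Analysis* **43**.

Tal, A. (2020). Towards optimal separations between quantum and randomized query complexities. *FOCS*.

Wang, T. and Samworth, R. J. (2018). High dimensional change point estimation via sparse projection. *Journal of the Royal Statistical Society Series B* **80**.
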